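# Tracking Time Varying Parameters With Optimal Error Tails Under a Second Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online simplified maximum likelihood scheme of Bernardi, Lanconelli and Lauria follows a parameter moving at speed at most $K$, using unbiased statistics of total variance at most $\sigma^2$. Its root mean square error is of order $r_0=(\sigma^2K)^{1/3}$, but the third moment of its error may be infinite. We show that a projection step, added to this or any other tracker, raises the mean square error by at most $\varepsilon r_0^2$ and bounds the probability of an error of size $r$ by $C\exp\{-(1-\varepsilon)r^3/(12\sigma^2K)\}$. The bound holds simultaneously for all $r$ up to a small multiple of $\sigma$, with constants that depend only on $\varepsilon$. No moment beyond the second is required, the dimension is arbitrary, and the parameter may react to past observations. We also prove a converse: even for Gaussian observations, no tracker with mean square error of order $r_0^2$ can improve the constant $1/12$. With triangular weights, the corrected scheme also has a strictly smaller mean square bound than the original one.

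**Keywords** Online estimation · Non-stationary optimization · Heavy tails · Minimax deviation bounds

**Mathematics Subject Classification** 62L12 · 62G35 · 60F10 · 65K10

## 1 Introduction

The problem of following a moving optimum has been approached from several directions. For deterministic gradient methods we refer to [19], [17]. With noisy gradients, [6] bounds the tracking error in mean square and, when the noise has light tails, with high probability. Lower bounds under a variation budget appear in [21], [12]. In statistics and econometrics, mean square bounds for filters driven by the score are proved in [14], [9]. Heavy-tailed noise is treated in [22], [1], where performance is measured by cumulative regret.

Recently, Bernardi, Lanconelli and Lauria [3] analyzed a recursion driven by the one observation maximum likelihood estimator (MLE). Their main theorem bounds the asymptotic mean square error, assuming only that this estimator is unbiased with bounded variance and that the parameter moves at bounded speed. A tracker is run once, over many time steps, so it also matters how often it makes a large error. On this point a mean square bound gives only Chebyshev's inequality.

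The closest results on large errors come from nonparametric regression. Korostelev [13] found exact minimax large deviation exponents for a scalar Lipschitz function, with Gaussian noise and an error size fixed in advance. Ben-Hamou and Guyader [2] determined the order of the deviations when the noise has only a finite variance. For a mean that does not move, sharp constants under a variance assumption are studied in [5], [8], [15], [10], [23].

In this paper we strengthen the main theorem of [3] under weaker assumptions. We construct a tracker whose error probabilities decay like $\exp\{-r^3/(12\sigma^2K)\}$, for all moderate error sizes $r$ at once and in every dimension. In the setting of [3], the same tracker also has a smaller mean square bound. We then show that no tracker satisfying the conclusion of [3] has a better exponent. To our knowledge this exponent has not been determined before. It is half of what a tracker designed for a single error size can achieve.

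## 2 The Framework

In [3] the observations $X_t\sim p(\cdot|\lambda_t^\star)$ are independent, and the deterministic parameter $\lambda_t^\star\in\mathbb R^d$ moves by at most $K$ per step. The one observation MLE $T(X_t)$ is unbiased, with total variance at most $\sigma^2:=dM$. For the recursion

$$\lambda_{t+1}=\lambda_t+\alpha(T(X_t)-\lambda_t),\qquad 0<\alpha<1,\tag{2.1}$$

Theorem 3.4 of [3] states that

$$\limsup_{t\to\infty}\mathbb E\|\lambda_{t+1}-\lambda_t^\star\|^2\le\frac{\alpha\sigma^2}{2-\alpha}+\frac{(1-\alpha)^2dK^2}{\alpha^2}=:\Psi(\alpha),\tag{2.2}$$

and identifies the point of $(0,1)$ at which $\Psi$ is minimal. As $K/\sigma\to0$, the minimum is asymptotic to $(27d/16)^{1/3}r_0^2$, where

$$r_0:=(\sigma^2K)^{1/3}.$$

At confidence level $1-\delta$, and for fixed $d$, (2.2) guarantees an error of order $r_0\delta^{-1/2}$. If the noise is sub-Gaussian, the results of [6], which cover general strongly convex objectives, improve this to order $r_0(\ln(1/\delta))^{1/2}$. We will obtain $r_0(12\ln(1/\delta))^{1/3}$, to leading order, from the variance bound alone.

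**Example 2.1** Suppose that a sensor reports $X_t=\lambda_t^\star+\xi_t$, where the $\xi_t$ are independent Student variables with three degrees of freedom. Then $T(X_t)=X_t$, $\sigma^2=3$, and (2.2) applies. However, the error $\lambda_{t+1}-\lambda_t^\star$ is the sum of $\alpha\xi_t$ and an independent variable. Its third absolute moment is therefore infinite for every $t$ and every $\alpha$, so tuning the learning rate cannot produce light tails.

## 3 Statement of the Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm, $x_+:=\max\{x,0\}$, $\Phi$ is the standard normal distribution function, and $\sigma,K>0$. The observations are adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$. A *tracker* is a sequence of $\mathbb R^d$-valued measurable functions of $(X_1,\dots,X_t)$, $t\ge1$. We fix a statistic $T$ and write $Y_t:=T(X_t)$ and $\xi_t:=Y_t-\lambda_t^\star$.

**Assumption 3.1** *(Conditionally unbiased statistic)* For every $t$, the parameter $\lambda_t^\star$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[\xi_t|\mathcal F_{t-1}]=0$.

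**Assumption 3.2** *(Bounded conditional variance)* For every $t$, $\mathbb E[\|\xi_t\|^2|\mathcal F_{t-1}]\le\sigma^2$.

**Assumption 3.3** *(Bounded speed)* For every $t$, $\|\lambda_{t+1}^\star-\lambda_t^\star\|\le K$ almost surely.

The hypotheses of [3] imply these assumptions. Here $T$ need not be the MLE, the observations need not be independent, and the parameter may be chosen by an adversary who sees the past.

Our scheme starts from an arbitrary *base tracker* $\tilde\lambda_t$, for instance $\tilde\lambda_t=\lambda_{t+1}$ from (2.1). It projects this onto a ball around a *reference tracker* $\mu_t$:

$$\hat\lambda_t:=\arg\min\{\|y-\tilde\lambda_t\|:\ \|y-\mu_t\|\le Br_0\}.\tag{3.1}$$

The reference tracker is defined in Section 6.1. Three considerations explain its form.

– **Distance between paths.** Two admissible paths that are $r$ apart at time $t$ were at least $r-2jK$ apart at time $t-j$. Their squared $\ell^2$ distance is therefore at least $r^3/(6K)$, once $t$ is large. A least squares fit over a convex set of paths can be that far from the truth only if the noise is at least as large. For Gaussian noise this suggests the exponent $r^3/(12\sigma^2K)$.

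– **Least squares on blocks.** The raw data are unsuitable for such a fit, because they are numerous and may have heavy tails. We replace them by a bounded number $L$ of robust means $W_1,\dots,W_L$ of blocks of length $n$, numbered from the most recent, and minimize the convex function
$$y\mapsto\sum_{l=1}^L\big(\|W_l-y\|-(l+1)Kn\big)_+^2.\tag{3.2}$$

– **Choice of the block length.** One block length serves a wide but bounded range of error sizes. We select it by Lepskii's method [16]. Since the ranges are wide and overlap, the selection costs arbitrarily little in the exponent.

Our main theorem is the following.

**Theorem 3.4** *For every $\varepsilon\in(0,1)$ there are positive constants $B,c,C$, depending only on $\varepsilon$, with the following property. If $K\le\sigma/\varepsilon$, there is a tracker $\mu_t$, computed from $\varepsilon,\sigma,K$ and $Y_1,\dots,Y_t$, such that under Assumptions 3.1, 3.2 and 3.3 the scheme (3.1) satisfies, for every base tracker and every $t\ge\sigma/K$,*

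$$\mathbb P(\|\hat\lambda_t-\lambda_t^\star\|\ge r)\le C\exp\Big\{-(1-\varepsilon)\frac{r^3}{12\sigma^2K}\Big\},\qquad 0<r\le c\sigma,\tag{3.3}$$

$$\mathbb P(\|\hat\lambda_t-\lambda_t^\star\|\ge r)\le C\Big(1+\frac{r^2}{\sigma^2}\Big)^{-c\min\{t,\,r/K\}},\qquad r>0.\tag{3.4}$$

*If in addition $t\ge C$, then*

$$\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2\le\mathbb E\|\tilde\lambda_t-\lambda_t^\star\|^2+\varepsilon r_0^2.\tag{3.5}$$

**Remark 3.1** The tracker does not depend on $r$, and the constants do not depend on $d$. The condition $K\le\sigma/\varepsilon$ holds for any given $K$ and $\sigma$ once $\varepsilon$ is small. By (3.5), a mean square guarantee for any tracker passes to its corrected version, up to $\varepsilon r_0^2$.

**Remark 3.2** Like the optimal learning rate in [3], the construction requires $\sigma$ and $K$. Unlike (2.1), it stores past observations. If it is applied to the last $N\ge\max\{\sigma/K,C\}$ observations only, then for $t\ge N$ the bounds (3.3) and (3.5) are unchanged, and (3.4) holds with $\min\{N,r/K\}$ in the exponent. We have not optimized $B,c,C$, and the values given by the proof are very conservative.

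To compare with (2.2), we take as base tracker the minimax linear filter, whose triangular form is classical (see [20]). Let $h>1$ be the unique solution of $\sum_{j\ge0}j(h-j)_+=\sigma^2/K^2$, and set

$$w_j:=\frac{(h-j)_+}{\sum_{i\ge0}(h-i)_+},\qquad\tilde\lambda_t:=\sum_{0\le j<h}w_jY_{t-j}\quad(t\ge h),\tag{3.6}$$

with $\tilde\lambda_t:=Y_t$ for $t<h$.

**Corollary 3.1** *In the setting of Theorem 3.4, suppose that $\{\lambda_t^\star\}$ is deterministic and use the base tracker (3.6). Then (3.3) and (3.4) hold and, for all sufficiently small $\varepsilon$,*

$$\limsup_{t\to\infty}\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2\le\sigma^2w_0+\varepsilon r_0^2<\min_{0<\alpha<1}\Psi(\alpha).$$

As $K/\sigma\to0$ we have $\sigma^2w_0\sim(4/3)^{1/3}r_0^2$, against $(27d/16)^{1/3}r_0^2$ in (2.2). This gain comes from the classical weights. The new point is that it can be had together with (3.3) and (3.4).

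The tail bounds also control every moment and almost every trajectory.

**Corollary 3.2** *In the setting of Theorem 3.4, for every $p\ge1$ there is a constant $C_p$, depending only on $p$ and $\varepsilon$, such that*

$$\limsup_{t\to\infty}\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^p\le C_pr_0^p.$$

*Moreover, almost surely,*

$$\limsup_{t\to\infty}\frac{\ln\ln t}{\ln t}\,\|\hat\lambda_t-\lambda_t^\star\|\le\frac Kc.$$

We now turn to the converse, for which $d=1$ and independent observations suffice. Given a model and an arbitrary tracker $\bar\lambda_t$, define

$$\pi(r):=\sup\ \limsup_{t\to\infty}\mathbb P(|\bar\lambda_t-\lambda_t^\star|\ge r),$$

where the supremum is over deterministic paths satisfying Assumption 3.3.

**Theorem 3.5**

*(a) Let $X_t\sim\mathcal N(\lambda_t^\star,\sigma^2)$ and $A>0$. Suppose that $\limsup_t\mathbb E|\bar\lambda_t-\lambda_t^\star|^2\le Ar_0^2$ for every deterministic path satisfying Assumption 3.3. Then, for all $r>0$,*

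$$\pi(r)\ge\frac12\,\Phi\Big(-\sqrt{z^3/6+(K/\sigma)^{2/3}z^2}\Big),\qquad z:=\frac r{r_0}+3\sqrt A.\tag{3.7}$$

*(b) There is a model satisfying Assumptions 3.1 and 3.2 in which every tracker has*

$$\pi(r)\ge\frac12\Big(1+\frac{r^2}{\sigma^2}\Big)^{-\lceil r/K\rceil},\qquad r>0.$$

If $r/r_0\to\infty$ while $A$ and $K/\sigma$ stay bounded, (3.7) becomes

$$\pi(r)\ge\exp\Big\{-(1+o(1))\frac{r^3}{12\sigma^2K}\Big\}.$$

This regime includes radii $r\le c\sigma$ when $K/\sigma\to0$. Hence $1/12$ in (3.3) is the best constant compatible with a mean square error of order $r_0^2$, and in particular with the optimized bound (2.2). Part (b) shows that, for $r\ge K$ and large $t$, the exponent in (3.4) has the best possible order.

## 4 Examples and Numerical Illustrations

The numbers in this section are evaluations of the formulas above, not simulations.

### 4.1 The Mean of a Gaussian

Let $X_t\sim\mathcal N(\lambda_t^\star,\sigma^2)$ be independent. For $\sigma=10$ and $K=0.5$, the values used in [3, Fig. 1], we find $\min\Psi\approx15.04$, while $h\approx13.40$ and $\sigma^2w_0\approx13.88$.

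The tails of (2.1) are not optimal even in this model. For a constant parameter, its error converges in law to $\mathcal N(0,\alpha\sigma^2/(2-\alpha))$. With the optimal $\alpha$ and small $K/\sigma$, the tail exponent is about $2^{-2/3}(r/r_0)^2$. The exponent in (3.3) is instead cubic in $r/r_0$.

If only one radius $r$ matters, as in [13], one can use weights proportional to $a_j:=(r-jK)_+$. The absolute bias is then at most $r-\sum a_j^2/\sum a_j$, and the variance is $\sigma^2\sum a_j^2/(\sum a_j)^2$. An error of size $r$ therefore has probability at most

$$2\exp\Big\{-\frac{\sum a_j^2}{2\sigma^2}\Big\}\le2\exp\Big\{-\frac{r^3}{6\sigma^2K}\Big\}.$$

For $r\gg r_0$, Theorem 3.5 shows that this doubled exponent is incompatible with a mean square error of order $r_0^2$.

### 4.2 The Student Distribution

In Example 2.1, put $e_t:=\lambda_{t+1}-\lambda_t^\star$. The recursion gives $\alpha|\xi_t|\le|e_t|+|e_{t-1}|+K$. Since $\mathbb P(|\xi_t|>x)$ is of order $x^{-3}$, the second Borel–Cantelli lemma yields $\limsup_t t^{-1/3}|e_t|=\infty$ almost surely. After the correction (3.1), Corollary 3.2 shows that the error is almost surely $O(\ln t/\ln\ln t)$.

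### 4.3 A Conditional Covariance Matrix

Suppose that, given $\mathcal F_{t-1}$, the vector $X_t$ is centered Gaussian with covariance $S_t^\star$. Take $Y_t=X_tX_t^T$ and the Frobenius norm. Then

$$\mathbb E[\|Y_t-S_t^\star\|^2|\mathcal F_{t-1}]=(\operatorname{tr}S_t^\star)^2+\operatorname{tr}((S_t^\star)^2).$$

If $\operatorname{tr}S_t^\star\le b$ and the increments of $S_t^\star$ are bounded by $K$, Theorem 3.4 applies with $\sigma^2=2b^2$. The covariance may depend on past observations, as it does in volatility models. This case is excluded by the independence assumption behind (2.2).

## 5 Conclusions

The assumptions that give mean square tracking in [3] also give exponential error bounds, at an arbitrarily small cost in mean square error. For $r_0\ll r\ll\sigma$, the best exponent compatible with accurate mean square tracking is $r^3/(12\sigma^2K)$. For $r$ comparable to $\sigma$ or larger, we have determined the exponent only up to a constant factor. Its exact value in that range remains open, as does the question of whether a recursion storing a fixed number of vectors can satisfy (3.3).

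## 6 Proofs of the Main Results

### 6.1 Proof of Theorem 3.4

Dividing the data by $\sigma$, we may assume that $\sigma=1$, so that $K=r_0^3\le1/\varepsilon$. Set

$$\eta:=\varepsilon/11,\qquad Q:=2/\eta,\qquad a:=(1-\eta)^5/12.$$

Constants are positive and depend only on $\varepsilon$ unless stated otherwise. The unnumbered constants $c,C$ may change from line to line.

A *block* of length $n$ is a set of times $\{u+1,\dots,u+n\}$. For such a block we write $m:=\lambda_{u+1}^\star$ and $\mathbb P_u:=\mathbb P(\cdot|\mathcal F_u)$. Every parameter in the block lies within $K(n-1)$ of $m$.

**Step 1: estimates on one block.** The first lemma is the standard median of means bound in metric form (see [11]).

**Lemma 6.1** *For every integer $1\le g\le n$ there is a function $Z$ of the data in the block such that, for all $x>0$,*

$$\mathbb P_u\big(\|Z-m\|>3x+3K(n-1)\big)\le\Big(\frac{8g}{nx^2}\Big)^{g/2}.$$

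*Proof* Form $g$ consecutive groups of size $\lfloor n/g\rfloor\ge n/(2g)$ and average the $Y_i$ in each. Around each average take the smallest closed ball containing more than half of the averages. Let $Z$ be the first average whose ball has the least radius.

Call a group bad if the average of its $\xi_i$ has norm greater than $x$. Martingale differences are orthogonal, so by Chebyshev's inequality a group is bad with conditional probability at most $q:=2g/(nx^2)$, given its past. We may assume $q\le1$. The probability that at least half of the groups are bad is then at most $2^gq^{g/2}$.

Otherwise, more than half of the averages lie within $\rho:=x+K(n-1)$ of $m$. The ball around $Z$ then has radius at most $2\rho$ and contains one of these averages. Hence $\|Z-m\|\le3\rho$. ∎

The second lemma gives nearly the Gaussian exponent over a whole range of deviations. Shrinking the data towards a preliminary estimate is a device used in [15], [24]. The proof combines Pinelis' hyperbolic cosine method [18] with Delyon's inequality [7],

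$$e^{z-z^2/6}\le1+z+z^2/3,\qquad z\in\mathbb R.\tag{6.1}$$

To check (6.1), note that $\ln(1+z+z^2/3)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

**Lemma 6.2** *There are $c_1\le1$ and $C_1$ such that, whenever $Kn\le c_1$, some function $W$ of the data in the block satisfies*

$$\mathbb P_u(\|W-m\|\ge x+Kn)\le C_1e^{-(1-\eta)nx^2/2},\qquad0<x\le c_1.$$

*Proof* Put $\theta:=\eta/5$, $v:=1+\theta$ and $c_1:=\theta^2/40$. For $n<600/\theta^3$ the claim holds with any $W$ if $C_1$ is large. So let $n\ge600/\theta^3$.

Apply Lemma 6.1 to the first $n_1:=\lceil\theta n\rceil$ observations, with $g=\lfloor\theta^2n_1/600\rfloor$ and with $\theta/6$ in place of $x$. Since $Kn\le\theta/8$, the event

$$G:=\{\|Z-m\|\le7\theta/8\}\in\mathcal F_{u+n_1}$$

satisfies

$$\mathbb P_u(G^c)\le2^{-g/2}\le2e^{-\theta^3n/2000}\le2e^{-nc_1^2/2}.\tag{6.2}$$

We now work conditionally on $\mathcal F_{u+n_1}$, on the event $G$. Let $N:=n-n_1\ge(1-2\theta)n$. For $1\le i\le N$ put

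$$U_i:=Y_{u+n_1+i}-Z,\qquad m_i:=\lambda^\star_{u+n_1+i}-Z.$$

Then $\|m_i\|\le\theta$. Given its past, $U_i$ has mean $m_i$ and second moment at most $1+\theta^2\le v$.

For integers $k\ge0$ let $A_{i,k}:=1+k\|U_i\|^2/N$. Let $\hat k$ be the least $k$ such that

$$\sum_{i=1}^N\frac{\|U_i\|^2}{A_{i,k}}\le v^3N.\tag{6.3}$$

It exists, because $k=N$ satisfies (6.3). Define

$$W:=Z+\frac1N\sum_{i=1}^N\frac{U_i}{A_{i,\hat k}}.$$

The function $z\mapsto\sum_i\ln(1+z\|U_i\|^2/N)$ is concave and nondecreasing on $[0,\infty)$, and vanishes at $0$. If $\hat k\ge1$, its derivative at $\hat k-1$ exceeds $v^3$. Therefore, in all cases,

$$\sum_{i=1}^N\ln A_{i,\hat k}\ge v^3(\hat k-1).\tag{6.4}$$

Fix a deterministic $k$ and $0<\beta\le\ln v$. Write $A_i:=A_{i,k}$ and

$$V_i:=\frac{\beta U_i}{A_i},\qquad H_i:=A_ie^{-\|V_i\|^2/6},\qquad S_i:=\sum_{j\le i}(V_j-\beta m_j).$$

We claim that

$$\mathbb E\Big[\cosh\|S_N\|\prod_{i=1}^NH_i\Big]\le\exp\{v^2(k+N\beta^2/3)\}.\tag{6.5}$$

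Consider step $i$. Let $S:=S_{i-1}-\beta m_i$, which is determined by the past. Let $e:=S/\|S\|$, or a fixed unit vector if $S=0$. Choose $\tau\in[-1,1]$ with $\langle e,V_i\rangle=\tau\|V_i\|$. Then

$$\|S+V_i\|^2=\tfrac{1+\tau}2(\|S\|+\|V_i\|)^2+\tfrac{1-\tau}2(\|S\|-\|V_i\|)^2.$$

The function $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$, since its power series has positive coefficients. With $\tau':=\tau\tanh\|S\|$, this gives

$$\begin{aligned}\cosh\|S_i\|&\le\cosh\|S\|\cosh\|V_i\|+\tau\sinh\|S\|\sinh\|V_i\|\\&=\cosh\|S\|\Big(\tfrac{1+\tau'}2e^{\|V_i\|}+\tfrac{1-\tau'}2e^{-\|V_i\|}\Big).\end{aligned}$$

Multiply by $H_i$, apply (6.1) at $z=\pm\|V_i\|$, and use $A_i\ge1$:

$$\begin{aligned}H_i\cosh\|S_i\|&\le A_i\cosh\|S\|\,\big(1+\tau'\|V_i\|+\|V_i\|^2/3\big)\\&\le\cosh\|S\|+\beta\sinh\|S\|\,\langle e,U_i\rangle+\Big(\frac kN+\frac{\beta^2}3\Big)\|U_i\|^2\cosh\|S\|.\end{aligned}$$

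Given the past, the first two terms have expectation $\cosh\|S\|+\sinh\|S\|\,\langle e,\beta m_i\rangle$. By convexity of $\cosh\|\cdot\|$, this is at most $\cosh\|S+\beta m_i\|=\cosh\|S_{i-1}\|$. For the third term we use $\cosh\|S\|\le e^\beta\cosh\|S_{i-1}\|\le v\cosh\|S_{i-1}\|$. The conditional expectation of $H_i\cosh\|S_i\|$ is thus at most

$$\big(1+v^2(k/N+\beta^2/3)\big)\cosh\|S_{i-1}\|,$$

and (6.5) follows by iteration.

Let $\bar m:=N^{-1}\sum_im_i$, and take $\beta:=x/v^3$, which is at most $c_1\le\ln v$. On the event $\{\hat k=k,\ \|W-Z-\bar m\|\ge x\}$ we have $\|S_N\|\ge\beta Nx$. By (6.3) and (6.4), on this event we also have

$$\prod_iH_i\ge\exp\{v^3(k-1)-v^3N\beta^2/6\}.$$

Since $v^3-v^2\ge\theta$, Markov's inequality and (6.5) bound the probability of the event by

$$2\exp\{v^3-\theta k-\beta Nx+v^3N\beta^2/2\}=2e^{v^3-\theta k}e^{-Nx^2/(2v^3)}.$$

This is summable in $k$, and $N/v^3\ge(1-5\theta)n=(1-\eta)n$. Finally, $Z+\bar m$ is an average of parameters in the block, so it lies within $Kn$ of $m$. Adding (6.2) completes the proof. ∎

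**Step 2: estimates at one scale.** From now on we fix $t\ge1/K$.

**Lemma 6.3** *There are $c_2<1$ and $C_2$ such that, for every $s\in[r_0,c_2]$, some function $\nu$ of $Y_1,\dots,Y_t$ satisfies*

$$\mathbb P(\|\nu-\lambda_t^\star\|\ge r)\le C_2e^{-ar^3/K},\qquad s\le r\le Q^2s.$$

*Proof* Let $L:=\lceil4Q^2/\eta\rceil$. Choose $c_2$ so small that

$$c_2^2\le\eta/4,\qquad c_2\le c_1,\qquad Lc_2\le1,\qquad Q^6c_2^2/12\le\eta c_1^2/32.$$

Put $n:=\lfloor\eta s/(4K)\rfloor$ and $\Delta:=Kn$. Since $K\le s^3$, we have $\eta s/(4K)\ge1$, and hence

$$\eta s/8\le\Delta\le\eta s/4.$$

It follows that $\Delta\le c_1$, that $Ln\le1/K\le t$, and that $2L\Delta\ge Q^2s$.

For $1\le l\le L$, let $W_l$ be the estimate of Lemma 6.2 on the block $\{t-ln+1,\dots,t-(l-1)n\}$. Put

$$D_l:=\big(\|W_l-\lambda^\star_{t-ln+1}\|-\Delta\big)_+.$$

Assumption 3.3 gives $\|W_l-\lambda_t^\star\|\le D_l+(l+1)\Delta$. Let $\nu$ be the minimizer of least norm of the convex coercive function (3.2).

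For $y\in\mathbb R^d$, let $P_l(y)$ be the projection of $W_l$ onto the closed ball with center $y$ and radius $(l+1)\Delta$. Then (3.2) equals $\sum_l\|W_l-P_l(y)\|^2$. Consequently $(P_l(\nu))_l$ is the point nearest to $(W_l)_l$ in the convex set

$$\mathcal C:=\{(y_1,\dots,y_L):\ \text{for some }y,\ \|y_l-y\|\le(l+1)\Delta\text{ for all }l\}.$$

The point $(P_l(\lambda_t^\star))_l$ also belongs to $\mathcal C$. Projection onto a convex set does not increase the distance to its points, so

$$\sum_l\|P_l(\nu)-P_l(\lambda_t^\star)\|^2\le\sum_l\|W_l-P_l(\lambda_t^\star)\|^2\le\sum_lD_l^2.$$

If $\|\nu-\lambda_t^\star\|\ge r$ with $s\le r\le Q^2s$, the left hand side is at least

$$\sum_{l=1}^L\big(r-2(l+1)\Delta\big)_+^2\ge\int_2^{L+2}(r-2z\Delta)_+^2\,dz=\frac{(r-4\Delta)^3}{6\Delta}\ge\frac{(1-\eta)^3r^3}{6\Delta}.$$

Thus an error of size $r$ forces

$$\frac n2\sum_lD_l^2\ge(1-\eta)^3\frac{r^3}{12K}.\tag{6.6}$$

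Let $\zeta_l:=\frac n2\min\{D_l,c_1\}^2$. By Lemma 6.2, given the past of block $l$, the event $\{\zeta_l\ge z\}$ has probability at most $C_1e^{-(1-\eta)z}$ for every $z>0$. Integrating, the conditional expectation of $e^{(1-\eta)^2\zeta_l}$ is at most $1+C_1/\eta$. Each $\zeta_l$ is measurable at the end of its block, so successive conditioning gives

$$\mathbb E\exp\Big\{(1-\eta)^2\sum_l\zeta_l\Big\}\le(1+C_1/\eta)^L.$$

Hence the probability that (6.6) holds and all $D_l\le c_1$ is at most $(1+C_1/\eta)^Le^{-ar^3/K}$.

The probability that some $D_l$ exceeds $c_1$ is at most $LC_1e^{-nc_1^2/4}$. By the choice of $c_2$,

$$\frac{nc_1^2}4\ge\frac{\eta c_1^2s}{32K}\ge\frac{Q^6s^3}{12K}\ge\frac{ar^3}K.$$

Adding the two probabilities proves the lemma. ∎

**Lemma 6.4** *There is $c_3$ such that, for every $s>c_2$, some function $\nu$ of $Y_1,\dots,Y_t$ satisfies*

$$\mathbb P(\|\nu-\lambda_t^\star\|\ge s)\le2(1+s^2)^{-c_3\min\{t,\,s/K\}}.$$

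*The same function can be used for all $s\ge\max\{1024,Kt\}$.*

*Proof* Let $n:=\lceil\min\{t,s/K\}/8\rceil$, so that $n\le t$ and $K(n-1)\le s/8$. Apply Lemma 6.1 to the last $n$ observations, with $x=s/8$. Outside an event of probability $(512g/(ns^2))^{g/2}$, the resulting estimate lies within $3x+4K(n-1)<s$ of $\lambda_t^\star$.

If $s\ge1024$, take $g=n$. The probability is then at most $(1+s^2)^{-n/4}$. If $c_2<s<1024$, take $g=\lfloor nc_2^2/1024\rfloor$, and set $\nu:=Y_t$ when $g=0$. The probability is then at most $2^{-g/2}\le2e^{-cn}$, which suffices because $s$ is bounded. ∎

**Step 3: the reference tracker.** For $j\ge0$ let $s_j:=Q^jr_0$. Let $\nu_j$ be the estimate at scale $s_j$, taken from Lemma 6.3 if $s_j\le c_2$ and from Lemma 6.4 otherwise. Call an index $j$ *stable* if

$$\|\nu_j-\nu_l\|\le2s_l\quad\text{for all }l>j.$$

The sequence $\nu_j$ is eventually constant. So there is a least stable index $J$, and finitely many comparisons determine it. We define

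$$\mu_t:=\nu_J.$$

For $t<1/K$, where nothing is claimed, we set $\mu_t:=Y_t$. Write $D:=\|\mu_t-\lambda_t^\star\|$ and $E_j:=\{\|\nu_j-\lambda_t^\star\|\ge s_j\}$.

Suppose that $s_j>c_2$. Then $\min\{t,s_j/K\}\ge c_2/K\ge c_2\varepsilon$. For $l\ge j$, the ratio $(1+s_{l+1}^2)/(1+s_l^2)$ is at least $(1+Q^2c_2^2)/(1+c_2^2)>1$. Lemma 6.4 and a geometric series therefore give

$$\sum_{l\ge j}\mathbb P(E_l)\le C(1+s_j^2)^{-c_3\min\{t,\,s_j/K\}}\le Ce^{-c_4/K}.\tag{6.7}$$

*Small errors.* Put $c_5:=\min\{c_2,c_4^{1/3}\}$. Let $s_1\le r\le c_5$, and choose $j\ge1$ with $s_j\le r<s_{j+1}$. Consider the event on which $\nu_{j-1}$ and $\nu_j$ are both at distance less than $r$ from $\lambda_t^\star$, and no $E_l$ with $l>j$ occurs.

On this event $j$ is stable, so $J\le j$. If $J\in\{j-1,j\}$, then $D<r$. If $J<j-1$, the stability of $J$ gives

$$D\le\|\nu_J-\nu_{j-1}\|+\|\nu_{j-1}-\lambda_t^\star\|<2s_{j-1}+r\le(1+\eta)r.$$

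Since $s_j\le r\le Q^2s_{j-1}$, Lemma 6.3 applies at radius $r$ to both $\nu_{j-1}$ and $\nu_j$. Using also $s_l^3/K=Q^{3l}$ and (6.7), we obtain

$$\mathbb P(D\ge(1+\eta)r)\le2C_2e^{-ar^3/K}+C_2\sum_{l>j}e^{-aQ^{3l}}+Ce^{-c_4/K}\le Ce^{-ar^3/K}.$$

For $r<s_1$ the same bound holds with a larger $C$, because $r^3/K\le Q^3$. Replacing $r$ by $r/(1+\eta)$ gives

$$\mathbb P(D\ge r)\le C\exp\Big\{-(1-\eta)^8\frac{r^3}{12K}\Big\},\qquad0<r\le c_5.\tag{6.8}$$

*Large errors.* Let $r\ge r_1:=3Q\varepsilon^{-1/3}$. Since $r_0\le\varepsilon^{-1/3}$, there is $j\ge0$ with $3s_j\le r<3Qs_j$, and then $s_j>1>c_2$. If no $E_l$ with $l\ge j$ occurs, then $j$ is stable and $D<3s_j\le r$. So (6.7) bounds $\mathbb P(D\ge r)$.

Now use $s_j>r/(3Q)$ and Bernoulli's inequality, $1+bz\ge(1+z)^b$ for $b\in[0,1]$ and $z\ge0$. This gives

$$\mathbb P(D\ge r)\le C(1+r^2)^{-c\min\{t,\,r/K\}}.\tag{6.9}$$

After decreasing $c$, (6.9) holds for every $r>0$. For $r\le c_5$ it follows from (6.8) and $\ln(1+r^2)\le r^2$. For $c_5\le r\le r_1$ it follows from (6.8) at the radius $c_5$.

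**Step 4: moments.** Any nonnegative variable $D$ satisfying (6.9) for all $r>0$ obeys

$$\mathbb ED^p\le C_pr_0^p\quad\text{for }p\ge1\text{ and }t\ge\max\{1/K,(p+1)/c\},\tag{6.10}$$

where $C_p$ depends on $p$ and $\varepsilon$. Indeed, for $r\le1$ the right hand side of (6.9) is at most $Ce^{-cr^3/(2K)}$. For $r\ge1$, the exponent $c\min\{t,r/K\}$ is at least $c/K$ and also at least $\min\{p+1,c\varepsilon r\}$. Splitting it into two halves, we get

$$\mathbb ED^p\le Cp\int_0^1r^{p-1}e^{-cr^3/(2K)}\,dr+Cp\,2^{-c/(2K)}\int_1^\infty r^{p-1-\min\{p+1,\,c\varepsilon r\}}\,dr.$$

The last integral is finite and does not depend on $K$. Both terms are at most a constant times $K^{p/3}=r_0^p$.

**Step 5: the projection.** Let $R:=Br_0$. We always have $\|\hat\lambda_t-\lambda_t^\star\|\le D+R$. If $D\le R$, the ball in (3.1) contains $\lambda_t^\star$, so $\|\hat\lambda_t-\lambda_t^\star\|\le\|\tilde\lambda_t-\lambda_t^\star\|$. By (6.10) with $p=3$, for $t\ge\max\{1/K,4/c\}$,

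$$\mathbb E\|\hat\lambda_t-\lambda_t^\star\|^2\le\mathbb E\|\tilde\lambda_t-\lambda_t^\star\|^2+4\,\mathbb E[D^2\mathbf 1_{\{D>R\}}]\le\mathbb E\|\tilde\lambda_t-\lambda_t^\star\|^2+\frac CB\,r_0^2.$$

No constant so far depends on $B$. We fix $B$ with $C/B\le\varepsilon$, which proves (3.5).

If $r\ge R/\eta$, then $\mathbb P(\|\hat\lambda_t-\lambda_t^\star\|\ge r)\le\mathbb P(D\ge(1-\eta)r)$. Hence (6.8) gives (3.3), because $(1-\eta)^{11}\ge1-\varepsilon$. Likewise (6.9) and Bernoulli's inequality give (3.4).

If $r<R/\eta$, then $(r/K)\ln(1+r^2)\le r^3/K\le(B/\eta)^3$. Both bounds then hold after a final increase of $C$. ∎

### 6.2 Proof of Corollary 3.1

For a probability vector $w'=(w_j')_{j\ge0}$ with finite mean $b':=\sum_jjw_j'$, set

$$\mathcal R(w'):=\sigma^2\sum_j(w_j')^2+K^2(b')^2.$$

Let $b:=\sum_jjw_j$. The bias of (3.6) is deterministic, with norm at most $Kb$, and the $\xi_t$ are orthogonal. Hence its mean square error is at most $\mathcal R(w)$ for $t\ge h$.

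Let $S:=\sum_j(h-j)_+$. The definition of $h$ gives $K^2b=\sigma^2/S$, so

$$\sigma^2w_j+K^2bj=\frac{\sigma^2}S\max\{h,j\}.$$

Summing against $w$ gives $\mathcal R(w)=\sigma^2h/S=\sigma^2w_0$. The first inequality of the corollary now follows from (3.5).

Expanding the quadratic $\mathcal R$ around $w$, we find

$$\mathcal R(w')-\mathcal R(w)\ge\frac{2\sigma^2}S\Big(\sum_j\max\{h,j\}\,w_j'-h\Big)+\sigma^2\sum_j(w_j'-w_j)^2,$$

which is positive unless $w'=w$. Take $w_j'=\alpha(1-\alpha)^j$, where $\alpha\in(0,1)$ minimizes $\Psi$. This vector has infinite support, so

$$\sigma^2w_0<\mathcal R(w')=\frac{\alpha\sigma^2}{2-\alpha}+\frac{(1-\alpha)^2K^2}{\alpha^2}\le\Psi(\alpha).$$

The second inequality follows for all sufficiently small $\varepsilon$. ∎

### 6.3 Proof of Corollary 3.2

By (3.4), the estimate (6.10) applies to $\|\hat\lambda_t-\lambda_t^\star\|/\sigma$. This gives the moment bound.

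Next take $r=(K/c)\ln t/\ln\ln t$ in (3.4). For large $t$ we have $r/K\le t$, and $\ln(1+r^2/\sigma^2)\sim2\ln\ln t$. The bound is therefore $t^{-2+o(1)}$, and the Borel–Cantelli lemma gives the second claim. ∎

### 6.4 Proof of Theorem 3.5

We use a two point argument in the spirit of [4] and [13], repeated along the time axis so that it bounds the limit superior.

Fix a height $H>0$ and let $n:=\lceil H/K\rceil$ and $t_k:=2kn$. Given independent uniform signs $\omega_k\in\{-1,1\}$, consider the path

$$\lambda_t^\star=\sum_{k\ge1}\omega_k\big(H-K|t-t_k|\big)_+.$$

The summands have disjoint supports, and every realization satisfies Assumption 3.3. Let $q_k(x)$ be the probability that $|\bar\lambda_{t_k}-\lambda^\star_{t_k}|\ge x$, averaged over the signs. By the reverse Fatou lemma,

$$\limsup_{k\to\infty}q_k(x)\le\pi(x),\qquad x>0.\tag{6.11}$$

Let $P_\pm$ be the law of $(X_1,\dots,X_{t_k})$ given $\omega_k=\pm1$. Under $P_\pm$, the observations $X_{t_k-j}$, $0\le j<n$, are independent with parameters $\pm(H-jK)$. They are independent of the earlier observations, whose law is the same under $P_+$ and $P_-$.

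*(a)* Put $\rho:=3\sqrt A\,r_0$ and $H:=(r+\rho)/2=zr_0/2$. Chebyshev's inequality gives $\pi(\rho)\le1/9$, so $q_k(\rho)\le1/4$ for large $k$. For such $k$, the event $G:=\{|\bar\lambda_{t_k}-H|<\rho\}$ has $P_+(G)\ge1/2$.

The likelihood ratio between $P_+$ and $P_-$ is that of a standard Gaussian shift of length $\gamma$, where

$$\gamma^2=\frac4{\sigma^2}\sum_{j<n}(H-jK)^2\le\frac{4H^3}{3\sigma^2K}+\frac{4H^2}{\sigma^2}=\frac{z^3}6+\Big(\frac K\sigma\Big)^{2/3}z^2.$$

The Neyman–Pearson lemma gives $P_-(G)\ge\Phi(-\gamma)$. On $G$ we have $|\bar\lambda_{t_k}+H|>r$. Hence $q_k(r)\ge\frac12\Phi(-\gamma)$ for large $k$, and (6.11) yields (3.7).

*(b)* Let $T(x)=x$. Under the parameter $\lambda\ne0$, let $X=0$ with probability $\sigma^2/(\sigma^2+\lambda^2)$, and let $X=(\sigma^2+\lambda^2)/\lambda$ otherwise. Under $\lambda=0$, let $X=0$. Then $X$ has mean $\lambda$ and variance at most $\sigma^2$.

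Take $H:=r$. The measures $P_+$ and $P_-$ coincide on the event that the last $n$ observations vanish, and this event has probability at least $(1+r^2/\sigma^2)^{-n}$. Every real number is at distance at least $r$ from one of the points $\pm r$. Therefore

$$q_k(r)\ge\tfrac12(1+r^2/\sigma^2)^{-n},$$

and (6.11) completes the proof. ∎
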